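\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Constrained school choice with i.i.d.\ types:\\ a quota that does not grow with the market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clearinghouses running student-proposing deferred acceptance usually cap the number of applications, so students must decide strategically where to apply. We ask how large this quota must be for the game to resemble the unconstrained one. We use the Bayesian model of Gimbert, Mathieu and Mauras, with $n$ i.i.d.\ types, values in $[0,1]$, and students who know their own scores, which have no ties.
We prove that a quota polynomial in $1/\eps$ is enough, whatever the numbers of students and schools, the capacities and the type distribution. Under such a quota, in \emph{every} symmetric Bayes-Nash equilibrium with lists sorted by value, the payoff of a type lies between her payoffs in two unconstrained markets, with $n+\lfloor\eps n\rfloor$ and $n-\lfloor\eps n\rfloor$ students, up to an error of $\eps$ on average over types. In these two markets, students rank schools by values that depend on the equilibrium and are within $\eps$ of the true ones. We also show that the quota must grow polynomially with $1/\eps$, although our two exponents are far apart.
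\end{abstract}

\section{Introduction}

Many school and college admission systems assign seats with the deferred acceptance procedure of Gale and Shapley~\cite{GS}. When lists may have any length, a student can do no better than to report her preferences~\cite{DF}. With a quota she must guess which schools are within her reach, and this depends on the guesses of everyone else. Under complete information, Haeringer and Klijn~\cite{HK} show that the outcome is then poorly determined: every stable matching is an equilibrium outcome, and unstable matchings can be too.

Gimbert, Mathieu and Mauras~\cite{GMM} introduce a version of the game in which each student knows her own type and only the distribution of the others. They prove that symmetric equilibria exist and compute them in special cases. They also discuss how a designer should set the quota. When all students agree on the schools, all schools agree on the students, and capacities equal $c$, they argue that $O(\sqrt n/c)$ applications let a student secure her unconstrained school with good probability. For general preferences, equilibria can be numerous and have no known description.

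In this paper we bound the effect of the quota on payoffs without describing the equilibria. We assume that types are i.i.d., that values lie in $[0,1]$, that scores have no ties, and that students sort the schools they list by value. Our main result (Theorem~\ref{thm:main}) is that with $O(\eps^{-145})$ applications, the payoffs of every symmetric equilibrium are bracketed by those of unconstrained deferred acceptance with an $\eps$ fraction more and an $\eps$ fraction fewer students. The error is $\eps$ on average over types, and the unconstrained students are truthful up to a perturbation of $\eps$ in their values. Nothing else is assumed about preferences or priorities. There may be more schools than students, capacities may equal one, and there may be many stable matchings.

Section~\ref{sec:model} states the theorem. Section~\ref{sec:examples} shows why both perturbations appear in it, and that $\Omega(\eps^{-1/8})$ applications can be necessary. The proof starts from the easy fact that no single omitted application is likely to be profitable (Section~\ref{sec:cutoffs}). Two obstacles remain. First, a student may have justified envy at a school that she could not obtain by applying, which is how unstable equilibria arise in~\cite{HK}. Section~\ref{sec:realized} shows that this is rare with i.i.d.\ types. Second, a student omits arbitrarily many schools, so a union bound over them is useless. Section~\ref{sec:decoupling} replaces it by a coupling, and Section~\ref{sec:proof} completes the proof.

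\paragraph{Related work.}
The closest results concern a fixed set of schools whose capacities grow with the population, as in Azevedo and Leshno~\cite{AL}. In this regime, Fack, Grenet and He~\cite{FGH} give conditions under which equilibria with costly or limited applications are asymptotically stable. Artemov, Che and He~\cite{ACH} show, under full support and regularity assumptions, that mistakes with vanishing payoff consequences have a vanishing effect on the outcome. Our conclusion is of the same kind. It allows more slack, but holds in each finite market, uniformly in the number of schools, with small capacities and without a support assumption.

With many small schools, short lists have been studied for specific distributions. Pittel~\cite{Pittel} shows that $O(\log^2 n)$ choices suffice under uniform preferences. In a random utility model, Agarwal and Cole~\cite{AC} find lists of length $O(\log n)$ for all but the lowest rated agents, and construct an approximate equilibrium with few proposals. Beyhaghi, Saban and Tardos~\cite{BST} study equilibrium welfare in tiered markets. Arribillaga, Neme and Torres-Mart\'inez~\cite{ANT} compare quotas in arbitrary markets when students simply truncate their preferences.

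Ahmadian, Cohen and Roghani~\cite{ACR} recently obtained a bound independent of the market size for a different problem: under independent arrivals, lists of length $O(\eps^{-2})$ preserve a $1-\eps$ fraction of the expected maximum matching. There the designer chooses the rule that builds the lists, and there are no preferences or priorities. Here the lists come from an arbitrary symmetric equilibrium.

Our proof uses the bound of Karlin, Oveis Gharan and Weber~\cite{KOW} on the number of stable matchings, and Marton's transportation inequality~\cite{Marton}. It also borrows the ideas of sample compression from Littlestone and Warmuth~\cite{LW}, and of containers from Kleitman and Winston~\cite{KW}.

\paragraph{Takeaway message.}
Under our assumptions, a large constant quota can change payoffs substantially only if the unconstrained market is already sensitive to small changes in its population or in its values. In all other markets, every symmetric equilibrium gives most types nearly their truthful payoff.

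\section{The model}\label{sec:model}

We follow~\cite{GMM}. There are $n$ students and $m$ schools. Types are drawn independently from a public distribution $\mu$ on $T=[0,1]^d$, and each student observes only her own. School $j$ has a capacity $c_j\ge1$, and measurable value and scoring functions $v_j,s_j:T\to[0,1]$. We assume throughout that \emph{scores have no ties}: $\mu(s_j^{-1}(\{y\}))=0$ for all $j$ and $y$. A tie-breaking lottery is therefore allowed if each student learns her numbers before applying.

Each student reports a list of at most $\ell$ schools, and student-proposing deferred acceptance is run, with schools preferring higher scores. A student of type $t$ receives $v_j(t)$ if she is assigned to $j$, and $0$ if she is unmatched. A strategy $p$ maps types measurably to distributions over lists. We write $U^p_n(t)$ for the expected payoff of type $t$ when all $n$ students play $p$. We call $p$ a \emph{symmetric $\eta$-equilibrium} if no student can gain more than $\eta$ by deviating, in expectation before drawing her type.

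Sorting the chosen schools by non-increasing value is weakly dominant~\cite{DF,HK}. \emph{We only consider strategies of the constrained game whose lists are sorted in this way.}\footnote{The existence proof of~\cite{GMM} gives such a symmetric equilibrium, if an action is a set of schools which is then sorted automatically.}

\begin{definition}[$\eps$-truthful]
A list of any length is \emph{$\eps$-truthful} for type $t$ if there are numbers $v'_j\in[v_j(t)-\eps,v_j(t)]$ such that the list is sorted by non-increasing $v'_j$, contains every school with $v'_j>0$, and contains none with $v'_j<0$. A strategy of the game without quota is $\eps$-truthful if it only uses such lists.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds in every market as above. Let $0<\eps<1$, $k=\lfloor\eps n\rfloor$ and $\ell\ge C\eps^{-145}$. For every symmetric equilibrium $p$ of the game with quota $\ell$, and more generally every symmetric $(1/\ell)$-equilibrium, there is an $\eps$-truthful strategy $q$ such that
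\[
\E_{t\sim\mu}\Big[\big(U^q_{n+k}(t)-U^p_n(t)\big)^+\Big]\le\eps
\qquad\text{and}\qquad
\E_{t\sim\mu}\Big[\big(U^p_n(t)-U^q_{n-k}(t)\big)^+\Big]\le\eps .
\]
\end{theorem}

In particular, $U^q_{n+k}(t)-\sqrt\eps\le U^p_n(t)\le U^q_{n-k}(t)+\sqrt\eps$ for all but a $2\sqrt\eps$ fraction of types.

The strategy $q$ is explicit. Set $\delta=\eps/2$. A student draws a list $a$ from $p(t)$, and sets $v'_j=v_j(t)$ for $j\in a$ and $v'_j=v_j(t)-\delta$ otherwise. She then inserts every omitted school with $v'_j>0$ into $a$, so that the result is sorted by $v'$, using a fixed rule for ties. We call $a$ her \emph{short list} and the result $L$ her \emph{long list}.

\section{Motivating examples}\label{sec:examples}

\subsection{Aligned preferences}

Suppose that all $s_j$ are equal and each $v_j$ is constant. Write $U^*_n$ for the payoff under truthful unconstrained reports. Here the benchmark can be made independent of the equilibrium. So a student who cares about her payoff, rather than about obtaining one particular school, does not need a quota that grows with $n$.

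\begin{theorem}
With aligned preferences and arbitrary capacities, under the hypotheses of Theorem~\ref{thm:main}, we have $\E_t|U^p_n(t)-U^*_n(t)|\le6\eps$.
\end{theorem}
\begin{proof}
Students choose seats in order of score. Let $V_r$ be the value of the $r$-th best seat, or $0$ if there is none. Under $q$, each student gets within $\eps$ of the best remaining value, so the $r$-th student gets at least $V_r-\eps$. She gets at most $V_r+\eps$, as otherwise the first $r$ students would all hold seats of value above $V_r$. Hence $|U^q_{n\pm k}-U^*_{n\pm k}|\le\eps$. Moreover $U^*_n(t)$ is non-increasing in $n$, with mean $\frac1n\sum_{r\le n}V_r$, so $\E_t[U^*_{n-k}-U^*_{n+k}]\le 2k/(n+k)\le2\eps$. Add these errors to those of Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}
For arbitrarily small $\eps$, there is a market with aligned preferences in which no strategy $p$ satisfies the conclusion of Theorem~\ref{thm:main} unless $\ell=\Omega(\eps^{-1/8})$.
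\end{theorem}
\begin{proof}
Take $n$ schools of capacity one, $v_j=(n+1-j)/n$, and $s_j(t)=t$ uniform on $[0,1]$. Let $\eps=1/(17n^4)$. Then $k=0$ and $q$ must be truthful, so under $q$ the student of rank $r$ gets school $r$.

Given $t$, a student has any particular rank with probability $O(1/\sqrt{nt(1-t)})$. Thus $p$ produces the same matching as $q$ with probability $O(\ell/\sqrt n)$, which is at most $1/2$ if $\ell/\sqrt n$ is small enough. Let $t_{(1)}>\dots>t_{(n)}$ be the types and $t_{(n+1)}=0$. All gaps $t_{(r)}-t_{(r+1)}$ exceed $1/(4n^2)$ with probability at least $3/4$.

Let $\Delta_r\ge0$ be the total value lost by the top $r$ students under $p$. If the matchings differ, some $\Delta_r$ is at least $1/n$. Summation by parts gives
\[
n\,\E_t\big[t\,(U^*_n(t)-U^p_n(t))\big]=\E\sum_r(t_{(r)}-t_{(r+1)})\Delta_r\ge\frac1{16n^3},
\]
so $\E_t[(U^*_n-U^p_n)^+]>\eps$.
\end{proof}

\subsection{Reversed preferences}

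One additional student can transform a market~\cite{AKL}, and this is why we vary the population. Take two schools of capacity $c$ and $n=2c+1$. Each student has a uniformly random favorite school, of value $1$, where her score is uniform on $[0,1/2]$. The other school has value $1/2$, and her score there is uniform on $[1/2,1]$.

Under truthful reports, one student is unmatched. Her second choice is filled with students who rank it second, and the students who rank it first have priority at the other school. So only $O(\sqrt n)$ students get their favorite in expectation, and the average payoff tends to $1/2$.

Now let each student omit her second choice with probability $n^{-1/4}$. In expectation $O(\sqrt n)$ seats are vacant, so $O(\sqrt n)$ students are unmatched. Rejection by the favorite is independent of a student's own omission, and hence has probability $O(n^{-1/4})$. The average payoff tends to $1$, so for fixed $\ell\ge2$ and large $n$ this is a $(1/\ell)$-equilibrium. Thus Theorem~\ref{thm:main}, which covers such equilibria, would be false with $k=0$.

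\subsection{Almost identical schools}

Take two schools of capacity $n/2$. Half of the types have high scores and values $(1,1-\eta)$. The others have low scores and values $(1,0)$. Under truthful reports the second group gets almost nothing, even if the population changes slightly. If the first group ranks school $2$ first, we have an $\eta$-equilibrium in which the second group gets almost $1$. So we cannot take $q$ to be exactly truthful in Theorem~\ref{thm:main}. The case $\eta=0$ shows that $q$ must depend on $p$, even for exact equilibria.

\section{Cutoffs and envy}\label{sec:cutoffs}

We fix a symmetric $(1/\ell)$-equilibrium $p$. From now on a \emph{student} is a pair $\tau=(t,a)$, and $\nu$ is its law under $\mu$ and $p$. A \emph{market} is a finite set of students. Almost surely their scores at each school are distinct and positive. Short lists are used unless we say otherwise. All constants are absolute, and $C$ may change from line to line.

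Given a vector $P\in[0,1]^m$, the \emph{choice} of $\tau$ at $P$ is the first school $j$ on her list with $s_j(\tau)\ge P_j$, if there is one. Let $N$ be a stable matching. The \emph{marginal} student of a full school is the one it holds with the lowest score. The \emph{cutoff} $P_j(N)$ is her score, or $0$ if $j$ is not full. Every student is matched to her choice at $P(N)$. She \emph{desires} the schools that she lists above her match, all of which are full. We use four classical facts~\cite{RS}.
\begin{enumerate}
\item[(F1)] Deferred acceptance, with proposals in any order, finds the student-optimal stable matching $M(X)$ of a market $X$. The school-optimal stable matching is the worst for every student and has the largest cutoffs. We denote its cutoffs by $Q(X)$.
\item[(F2)] All stable matchings match the same students and give each school the same number of students. A school that is not full always gets the same set.
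\item[(F3)] The mechanism $M$ is strategy-proof for students.
\item[(F4)] Adding a student starts a single chain of rejections. No school ends up with fewer students, no unmatched student becomes matched, and at most one matched student becomes unmatched.
\end{enumerate}

The next lemma is a known description of the options of a student (see~\cite{GHT}).

\begin{lemma}\label{lem:menu}
In $M(Y+\tau)$, student $\tau$ is matched to her choice at $Q(Y)$.
\end{lemma}
\begin{proof}
Suppose she lists only $j$. By (F2), she is unmatched if and only if some stable matching of $Y$ has a cutoff at $j$ above her score, that is, $Q_j(Y)>s_j(\tau)$. By (F3), with any list she gets the first listed school that she would get by listing it alone.
\end{proof}

\begin{definition}[envy]
A student $\tau$ \emph{envies} $j$ at $P$ if $j\in L\setminus a$, $s_j(\tau)>P_j$, and $s_h(\tau)<P_h$ for every $h\in a$ ranked above $j$ in $L$.
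\end{definition}

A \emph{target rule} gives each student at most one school $J(\tau)$, as a function of $\tau$ and of private randomness. When a rule is fixed we regard the target as part of $\tau$. Targets do not affect the matching. Those outside $L\setminus a$ are never envied, so we erase them. Set
\[
\gamma=\frac{2}{\delta\ell},\qquad \zeta=\gamma^{1/72}.
\]
By the hypothesis on $\ell$, we may assume $\zeta\le1/2$.

\begin{lemma}\label{lem:regret}
Let $Y$ consist of $n-1$ independent students, and let $\tau$ be one more. For every target rule, $\tau$ envies her target at $Q(Y)$ with probability at most $\gamma$.
\end{lemma}
\begin{proof}
Fix $t$, and let $f(S)$ be the expected payoff from listing the set $S$ in sorted order. By Lemma~\ref{lem:menu}, it is the expected maximum of $0$ and of $v_j(t)$ over the $j\in S$ with $s_j(t)\ge Q_j(Y)$. For each $Y$, the removal of at most one school can lower this maximum, so $\sum_{h\in S}(f(S)-f(S-h))\le1$. Hence every set of at most $\ell+1$ schools has $f(S)\le f^*+1/(\ell+1)$, where $f^*$ is the best payoff with at most $\ell$ applications.

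The equilibrium condition is $\E[f^*-f(a)]\le1/\ell$, so $\E[f(a+J)-f(a)]\le2/\ell$. Listing the target never hurts, and gains at least $\delta$ whenever it is envied at $Q(Y)$.
\end{proof}

This is our only use of the quota and of the equilibrium condition.

\section{Envy in the realized matching}\label{sec:realized}

Lemma~\ref{lem:regret} concerns cutoffs computed without the student. We need a similar statement for matchings in which she takes part.

\begin{theorem}\label{thm:realized}
Let $N$ be either the school-optimal stable matching of $n-1$ independent students, or the student-optimal stable matching of $n$ independent students. For every target rule, the expected number of these students who envy their target at $P(N)$ is $O(\gamma^{1/12}n)$.
\end{theorem}

\subsection{Compressing cutoffs}

We first show that $r$ cutoffs can be described with $O(r\log(2n/r))$ bits, however many schools there are.

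\begin{definition}[witness]
A \emph{witness} of size $r$ in a market $Y$ is a map $w$ from a set $S$ of $r$ schools to $Y$, such that each $w(j)$ lists $j$, and:
\begin{enumerate}
\item[(i)] if $j,h\in S$ and $w(h)$ lists $j$ above $h$, then $s_j(w(h))\le s_j(w(j))$;
\item[(ii)] the union over $j\in S$ of the lists of $w(j)$, each cut just after $j$, has at most $n$ schools.
\end{enumerate}
\end{definition}

A stable matching of at most $n$ students gives two kinds of witnesses. We may map any set of full schools to their marginal students. We may also map each school in a set of desired schools to the highest scoring student who desires it. Condition (i) follows from stability in the first case and from the definition in the second. Condition (ii) holds because all the schools involved are full.

\begin{lemma}\label{lem:witness}
For $1\le r\le n$, a market with at most $n$ students has at most $(Cn/r)^{3r}$ witnesses of size at most $r$.
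\end{lemma}
\begin{proof}
Consider size exactly $r$. There are at most $\binom{n+r-1}{r}$ choices for the multiset of students $w(j)$. Go through these students in a fixed order, and record how many new schools each adds to the union in (ii). This determines the union, since a student adds the first schools of her list that have not appeared yet. There are at most $\binom{n+r}{r}$ records, and then at most $\binom nr$ choices of $S$.

Now form an $r\times r$ marriage instance between $S$ and the multiset. Students rank unlisted schools last, and schools rank the copies of a student consecutively, in a common fixed order. Give the schools of each student to her copies in order, with the best school going to the first copy. By (i), this is a stable matching, and it determines $w$. By~\cite{KOW}, there is an absolute $C_0$ such that every $r\times r$ instance with strict preferences has at most $C_0^r$ stable matchings.

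This gives at most $C_0^r(2en/r)^{3r}$ witnesses. The bound increases with $r\le n$, so summing over sizes only changes the constant.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $X$ consist of at most $n$ independent students. For each nonempty set $D$ of indices, with $r=|D|$, let $\mathcal F_D$ be a family of at most $(Cn/r)^{3r}$ sets of $\nu$-measure at most $\lambda$, determined by $X-D$. Let $\kappa$ be the largest size of a set $D$ whose students all lie in one member of $\mathcal F_D$, or $0$ if there is none. Then $\E\kappa=O(\lambda^{1/4}n)$.
\end{lemma}
\begin{proof}
Let $r_0=(eC^3\lambda)^{1/4}n$. By independence and a union bound,
\[
\Pr(\kappa=r)\le\binom nr(Cn/r)^{3r}\lambda^r\le(r_0/r)^{4r}.
\]
Hence $\E\kappa\le2r_0+\sum_{r>2r_0}r_0\,2^{1-4r}\le3r_0$.
\end{proof}

\subsection{The school-optimal matching}

We remove many envious students and rebuild most of the cutoffs without them. They then all lie in a set of small measure that has a short description.

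\begin{proof}[Proof of Theorem~\ref{thm:realized}, school-optimal case]
Let $X$ be the market, $Q=Q(X)$, and $B$ the set of its students who envy their target at $Q$. Let $\varphi$ be the $\nu$-measure of all possible students who envy their target at $Q$, and set $\lambda=\gamma^{4/5}$. By Lemma~\ref{lem:regret}, $\Pr(\varphi>\lambda)\le\gamma^{1/5}$. Suppose that $\varphi\le\lambda$ and $B\neq\emptyset$.

\emph{Choosing the students to remove.} For a desired school $j$, let $w(j)$ be the highest scoring student who desires it. Color all students and schools red or blue at random. Keep $i\in B$ if she is red, her target is blue, and, when they exist, $N(i)$ is red and $w(N(i))$ is blue. These are distinct agents, so for some coloring the set $D$ of kept students has size $r\ge|B|/16$.

Let $H$ be the set of schools holding a student of $D$, and $S\subseteq H$ those that someone desires. No student of $D$ has her target in $H$, and the restriction of $w$ to $S$ is a witness in $X-D$.

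\emph{Rebuilding the matching.} Delete $D$. For each student deleted from a school $j\in S$, add a dummy who lists only $j$ and is ranked there immediately above $w(j)$. We may take the scores of these dummies to be below $Q_j$. Let $N_0$ agree with $N$ on $X-D$ and give the dummies their schools. Every school $j$ desired in $N$ is full in $N_0$, with scores above that of $w(j)$. So $N_0$ is stable.

We claim that $N_0$ is the school-optimal matching $N_1$ of this new market. By (F2), $N_1$ matches all dummies and fills as many seats as $N_0$ at each school. We can therefore put $D$ back into $N_1$ at their schools in $N$, replacing the dummies in $S$ and using vacant seats in $H\setminus S$. This lowers no cutoff, so no student of $X-D$ blocks. If $i\in D$ desires $j$, then $s_j(i)\le s_j(w(j))<P_j(N_0)\le P_j(N_1)$, so she does not block either. We have obtained a stable matching of $X$ that every student finds weakly worse than $N$. By (F1) it equals $N$, which proves the claim.

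Define $\tilde Q_j=s_j(w(j))$ for $j\in S$, and $\tilde Q_j=P_j(N_1)$ otherwise. This vector is determined by $X-D$, the witness, and the numbers of dummies, for which there are at most $2^r$ choices. We have $\tilde Q\le Q$, with equality outside $H$. Every student of $D$ still envies her target at $\tilde Q$: a school $j\in H$ that she desires lies in $S$, and her score there is strictly below that of $w(j)$.

\emph{A small set containing $D$.} Let $E_j$ be the set of possible students who have target $j$ and envy it at $\tilde Q$. For $j\notin H$ they also envy it at $Q$, so $\sum_{j\notin H}\nu(E_j)\le\lambda$. Call $j$ \emph{heavy} if $\nu(E_j)>\lambda/r$. As $|H|\le r$, there are at most $2r$ heavy schools. Specify which of them belong to $H$, in at most $4^r$ ways, and let $E$ be the union of $E_j$ over all other schools. Then $\nu(E)\le2\lambda$, and $E$ contains every student of $D$.

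For an arbitrary set $D$ of $r$ indices, let $\mathcal F_D$ consist of the sets $E$ obtained from $X-D$ by trying all witnesses of size at most $r$, all numbers of dummies with total at most $r$, and all subsets of the heavy schools. We discard the trials with more than $2r$ heavy schools or with $\nu(E)>2\lambda$. By Lemma~\ref{lem:witness}, Lemma~\ref{lem:compress} applies. We have shown that $|B|\le16\kappa$ when $\varphi\le\lambda$. Hence $\E|B|\le\gamma^{1/5}n+O(\lambda^{1/4}n)=O(\gamma^{1/5}n)$.
\end{proof}

\subsection{The student-optimal matching}

Here we use an exchange argument. Suppose that two possible entrants would each envy the same school. If we remove a suitable student and let both enter, the population is unchanged, and one of the two would gain by applying to that school.

For a student $\tau$ with a target, let $\tau^+$ be the same student listing only the schools of $a$ ranked above the target in $L$. We say that $\tau$ is \emph{low} in $Y+\tau$ if $M(Y+\tau)$ gives her none of these schools. By Lemma~\ref{lem:menu}, this holds if and only if $\tau^+$ is unmatched in $M(Y+\tau^+)$.

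\begin{lemma}\label{lem:swap}
If $\sigma$ is low in $Y+u+\sigma$ and $\tau$ is low in $Y+u+\tau$, then one of them is low in $Y+\sigma+\tau$.
\end{lemma}
\begin{proof}
Otherwise deferred acceptance never reads the rest of their lists, so both are matched in $Y+\sigma^++\tau^+$. By (F4), one of them, say $\tau^+$, stays matched when $u$ is added, and still does when $\sigma^+$ is then removed. So $\tau$ is not low in $Y+u+\tau$.
\end{proof}

Fix a school $j$ and a threshold $\theta>0$. Modify a market $Y$ by giving $j$ unlimited capacity and deleting it from the lists of students with $s_j<\theta$. Let $\Sigma(Y)$ be the set of students matched to $j$ in this modified market. By (F2) it does not depend on the stable matching.

\begin{lemma}\label{lem:sink}
The following hold for every market $Y$.
\begin{enumerate}
\item[(a)] $\Sigma(Y)\subseteq\Sigma(Y+u)$. If $u\in\Sigma(Y+u)$, then $\Sigma(Y+u)=\Sigma(Y)+u$.
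\item[(b)] If $Q_j(Y)\ge\theta$, then $|\Sigma(Y)|\ge c_j$.
\item[(c)] A stable matching of $Y$ whose cutoff at $j$ is below $\theta$ gives $j$ at least $|\Sigma(Y)|$ students.
\end{enumerate}
\end{lemma}
\begin{proof}
In the modified market $j$ never rejects anyone, and deleting a student held by $j$ preserves stability. This gives (a).

Observe next that if $P\le P'$ on a set $S$ of schools and $P\ge P'$ outside $S$, then a student whose choice at $P'$ is in $S$ also has her choice at $P$ in $S$. Let $P^\theta$ be the cutoffs of a stable matching of the modified market, with $P^\theta_j$ set to $\theta$.

For (b), take $S=\{h:P^\theta_h<Q_h(Y)\}\cup\{j\}$. These schools are full at $Q(Y)$, so at least $\sum_{h\in S}c_h$ students choose in $S$ at $P^\theta$. At least $c_j$ of them must choose $j$.

For (c), let $P$ be the cutoffs of the given matching, and take $S=\{h:P_h<P^\theta_h\}$, which contains $j$. Exactly $|\Sigma(Y)|+\sum_{h\in S-j}c_h$ students choose in $S$ at $P^\theta$. They all do so at $P$, so at least $|\Sigma(Y)|$ of them choose $j$ at $P$.
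\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realized}, student-optimal case]
Let $X$ be the market, $P=P(M(X))$ and $K=\lceil\gamma^{-1/3}\rceil$. For each school $j$ targeted with positive probability, split $[0,1]$ into $K$ intervals that are equally likely for $s_j(\tau)$ given $J(\tau)=j$.

Consider a student $i$ who envies her target $j$ at $P$. She is low in $X$. If $s_j(i)>Q_j(X-i)$, she also envies $j$ at $Q(X-i)$. By Lemma~\ref{lem:regret} there are at most $\gamma n$ such students in expectation. Otherwise $j$ is full in $X-i$, and hence in $X$. We then call $i$ \emph{close} if $P_j$ and $s_j(i)$ lie in the same interval, and \emph{far} if not.

\emph{Close students.} A random two-coloring gives a set $D$ of at least a quarter of the close students, such that the marginal students of their targets are outside $D$. These marginal students form a witness in $X-D$, of size at most $|D|$. To each witness $w$, associate the set of possible students whose target $j$ is in the domain of $w$ and whose score there lies in the same interval as $s_j(w(j))$. This set has measure at most $1/K$, and for the above witness it contains $D$. By Lemmas~\ref{lem:witness} and~\ref{lem:compress}, there are $O(K^{-1/4}n)$ close students in expectation.

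\emph{Far students.} A \emph{group} $g$ is the set of possible students with a given target $j$ and with $s_j$ in a given interval. Fix a group whose interval has lower end $\theta>0$; the other groups contain no far student. Let $\nu_g=\nu(g)$ and $c=c_j$, and define $\Sigma$ using $j$ and $\theta$. A far student $i\in g$ has $P_j<\theta\le Q_j(X-i)$, so $|\Sigma(X-i)|=|\Sigma(X)|=c$ by Lemma~\ref{lem:sink}. In particular we may assume $c\le n-1$.

For a market $V$ of $n-1$ independent students, let $G(V)$ be the number of its students in $g$, and define
\begin{align*}
b_g(V)&=\nu\{\tau\in g:\ \tau\text{ is low in }V+\tau,\ |\Sigma(V)|=|\Sigma(V+\tau)|=c\},\\
e_g(V)&=\nu\{\tau\in g:\ \tau\text{ envies }j\text{ at }Q(V)\},\\
z_g(V)&=\nu\{u:\ u\in\Sigma(V+u),\ |\Sigma(V)|=c-1\}.
\end{align*}
The expected number of far students is at most $n\sum_g\E b_g$. With $\gamma_g=\E e_g$, Lemma~\ref{lem:regret} gives $\sum_g\gamma_g\le\gamma$.

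Draw a market $Y$ of $n-2$ students and three more students $u,\sigma,\tau$. Consider the event that $u\in\Sigma(Y+u)$ and that both $\sigma$ and $\tau$ lie in the set measured by $b_g(Y+u)$. By exchangeability its probability is $\frac c{n-1}\E b_g^2$. On this event, Lemma~\ref{lem:swap} shows that $\sigma$ or $\tau$ is low in $Y+\sigma+\tau$. At the cost of a factor $2$, suppose that $\tau$ is, and put $V=Y+\sigma$. By Lemma~\ref{lem:sink}(a), $u\in\Sigma(V+u)$ and $|\Sigma(V)|=c-1$. By (b), $Q_j(V)<\theta\le s_j(\tau)$, so $\tau$ envies $j$ at $Q(V)$. Also $\sigma\in g$. Using exchangeability within $V$, we obtain
\[
c\,\E b_g^2\le2\,\E[G\,e_g\,z_g]\le2\,\|G\|_4\,\|e_g\|_2\,\|z_g\|_4 .
\]

Since $G$ is binomial, $\|G\|_4=O(1+n\nu_g)$. Since $e_g\le\nu_g$, we have $\|e_g\|_2\le\sqrt{\nu_g\gamma_g}$. To bound the last factor, suppose that four further students all lie in the set measured by $z_g(V)$, and add them together to $V$. By Lemma~\ref{lem:sink}(a), the new set $\Sigma$ contains all four and has size $c+3$. Exchangeability among these $n+3$ students gives
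\[
\E z_g^4\le\prod_{i=0}^3\frac{c+i}{n+i}\le24(c/n)^4 .
\]
Therefore $\E b_g^2=O\big((\nu_g+1/n)\sqrt{\nu_g\gamma_g}\big)$.

Let $f_g=\Pr(b_g>0)$. If $b_g(V)>0$ then $j$ is full in $M(V)$, by Lemma~\ref{lem:sink}(c). At most $n$ schools are full, so $\sum_gf_g\le Kn$. Using $(\E b_g)^2\le f_g\,\E b_g^2$, $f_g\le1$ and H\"older's inequality,
\[
\sum_g\E b_g\le C\sum_g(\nu_g+f_g/n)^{1/2}\,\nu_g^{1/4}\,\gamma_g^{1/4}\le C(1+K)^{1/2}\gamma^{1/4}.
\]
The three cases together contribute $O(\gamma+K^{-1/4}+K^{1/2}\gamma^{1/4})\,n=O(\gamma^{1/12}n)$.
\end{proof}

\section{Decoupling theorem}\label{sec:decoupling}

We would like the target of a student to be her school in the unconstrained market. But that school depends on the other students, and might be precisely one that she envies. We remove this dependence by changing a small fraction of the students.

We need two settings. In both, $X=(\tau_i)_{i\le n_0}$ is an independent sample, $N$ is a stable matching of $X$, and $P=P(N)$.
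\begin{itemize}
\item[(A)] $n_0=n-1$, $n_1=n+k$, and $N$ is school-optimal.
\item[(B)] $n_0=n_1=n$, and $N$ is student-optimal.
\end{itemize}

\begin{theorem}\label{thm:decouple}
In either setting, fix a measurable rule that maps a sample $X'=(\tau'_i)_{i\le n_1}$ to a matching $F$ respecting capacities. Call an index $i$ \emph{bad} if $\tau'_i$ envies $F(i)$ at $P$, or if $i\le n_0$ and $\tau'_i\ne\tau_i$. There is a coupling of $X\sim\nu^{n_0}$ and $X'\sim\nu^{n_1}$ with $O(\zeta n)$ bad indices in expectation, in which the students $\tau'_i$ with $i>n_0$ are independent of $X$.
\end{theorem}

\begin{proof}
Set $\rho=\zeta^3$ and $\alpha=\zeta^5$. We reveal a few cutoffs and make $X'$ independent of them. We then show that they predict where envy can occur.

\emph{The coupling.} Let $R$ contain each school independently with probability $\rho$. Let $w$ map the full schools of $R$ to their marginal students, and let $I$ be the set of indices of these students. Define $W=(R,I,(\tau_i)_{i\in I},w)$. It determines $P_j$ for every $j\in R$.

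Let $\Lambda$ consist of $I$ and of the position of $w$ in a fixed enumeration of the witnesses of size $|I|$ in the market $(\tau_i)_{i\in I}$. Each index lies in $I$ with probability at most $\rho$. By Lemma~\ref{lem:witness} and concavity, the entropy of $\Lambda$ satisfies
\[
\mathrm H(\Lambda)\le n\rho\log(e/\rho)+\E\big[3|I|\log(Cn/|I|)\big]=O(n\rho\log(e/\rho))=O(\zeta^2n).
\]
For each possible value $\lambda$ of $\Lambda$, with index set $I_\lambda$, put $y_\lambda=\Pr(\Lambda=\lambda\mid R,(\tau_i)_{i\in I_\lambda})$. Given $W$, the students outside $I$ follow the product law conditioned on an event of probability $y_\Lambda$. By concavity,
\[
\E\log(1/y_\Lambda)=\sum_\lambda\E[y_\lambda\log(1/y_\lambda)]\le\mathrm H(\Lambda).
\]
Marton's inequality~\cite{Marton} states that a product law on at most $n$ coordinates can be coupled with its conditioning on an event of probability $y$, so that at most $\sqrt{(n/2)\log(1/y)}$ coordinates differ in expectation. Apply it given $W$ to obtain $\tau'_i$ for $i\le n_0$ outside $I$, and draw all other $\tau'_i$ afresh. Then $X'\sim\nu^{n_1}$ is \emph{independent of $W$}, and $O(\zeta n)$ students are changed in expectation.

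\emph{Most students have little envy.} Let $x(\tau,j)$ be the probability that $F$ assigns a uniformly chosen student of $X'$ to $j$, given that she is $\tau$. The \emph{weight} of $\tau$ is the sum of $x(\tau,j)$ over the schools that she envies at $P$. Consider the target rule that picks $j$ with probability $x(\tau,j)$. By Theorem~\ref{thm:realized}, the students of $X$ have total expected weight $O(\zeta^6n)$. In setting (A), Lemma~\ref{lem:regret} gives the same bound for the students $\tau'_i$ with $i>n_0$. Hence, counting the changed students too, $O(\zeta n)$ students of $X'$ have weight above $\alpha$ in expectation.

\emph{A container for envy.} Call $j$ \emph{open} to $\tau$ if $s_j(\tau)>P_j$. Let $\mathcal C$ be the set of pairs $(\tau,j)$, with $j$ on the long list of $\tau$, such that
\[
x(\tau,j)+\sum_h x(\tau,h)\le\alpha,
\]
where $h$ ranges over the schools of $R$ that are open to $\tau$ and above $j$ on that list. The set $\mathcal C$ is determined by $W$. A student who envies $j$ also envies every open school above $j$. So if her weight is at most $\alpha$, then $(\tau,j)\in\mathcal C$.

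Fix $\tau$ and $X$. The sum of $x(\tau,j)$ over the open $j\in R$ with $(\tau,j)\in\mathcal C$ is at most $\alpha$, by the inequality defining $\mathcal C$ for the last such $j$. The event $(\tau,j)\in\mathcal C$ is independent of whether $j\in R$. Hence, for every $\tau$,
\begin{equation}\label{eq:container}
\E\sum_{j:(\tau,j)\in\mathcal C}x(\tau,j)\,\mathbf 1[s_j(\tau)>P_j]\le\alpha/\rho=\zeta^2 .
\end{equation}

It remains to count the pairs $(\tau,j)\in\mathcal C$ used by $F$ in which $j$ is open to $\tau$. Let $\pi_j(s)=\Pr(P_j<s\mid W)$, and let $\mathcal C'$ consist of the pairs of $\mathcal C$ with $\pi_j(s_j(\tau))>\zeta$. Conditioning on $W$ in~\eqref{eq:container} gives $\E\sum_{j:(\tau,j)\in\mathcal C'}x(\tau,j)\le\zeta$. Since $X'$ is independent of $\mathcal C'$, the matching $F$ uses at most $\zeta n_1\le2\zeta n$ pairs of $\mathcal C'$ in expectation.

Every remaining pair involves a \emph{surprising} school, meaning a school $j$ with $\pi_j(s)\le\zeta$ for some $s>P_j$. Given $W$, a school is surprising with probability at most $\zeta$, by left-continuity of $\pi_j$. This probability is zero unless $\Pr(P_j>0\mid W)\ge1-\zeta\ge1/2$. Thus
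\[
\sum_jc_j\Pr(j\text{ is surprising})\le2\zeta\sum_jc_j\Pr(j\text{ is full in }N)\le2\zeta n .
\]
As $F$ respects capacities, this bounds the expected number of remaining pairs.
\end{proof}

\section{Comparison with the unconstrained market}\label{sec:proof}

We now count seats at the schools where one market has a lower cutoff than the other. Students are compared along their long lists, with being unmatched ranked last. If $i$ is not bad and $s_{F(i)}(\tau'_i)\ge P_{F(i)}$, then
\begin{equation}\label{eq:noenvy}
\text{the short-list choice of $\tau'_i$ at $P$ is at least as high as $F(i)$.}
\end{equation}
This is clear if $F(i)$ is on her short list. Otherwise she is not its marginal student in $N$, so her score strictly exceeds the cutoff, and~\eqref{eq:noenvy} says exactly that she does not envy $F(i)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each setting, let $\beta$ be the number of bad indices in Theorem~\ref{thm:decouple}.

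\emph{More students.} Use setting (A), so that $P=Q(X)$. Let $F$ be the student-optimal matching of $X'$ with long lists, let $P'$ be its cutoffs, and let $S=\{j:P'_j<P_j\}$. Statement~\eqref{eq:noenvy} holds for every index $i$ that is not bad and has $F(i)\notin S$.

Suppose $i\le n-1$ is not bad and $N(i)\in S$. She clears $P'$ at $N(i)$, so $F(i)$ is at least as high as $N(i)$. If $F(i)$ were outside $S$, then~\eqref{eq:noenvy} would force $F(i)=N(i)$, a contradiction. So $F(i)\in S$. The schools of $S$ are full in $N$, and this leaves at most $\beta$ seats in $S$ for the last $k+1$ students of $X'$.

Thus~\eqref{eq:noenvy} holds for all but $2\beta$ of these $k+1$ students. When it holds, the value of the short-list choice at $Q(X)$ is at least the value of $F(i)$ minus $\delta$. Given her type $t$, these two values have expectations $U^p_n(t)$ and $U^q_{n+k}(t)$, the former by Lemma~\ref{lem:menu}. Restricting to the types with $U^q_{n+k}(t)>U^p_n(t)$ and summing over these students, we get
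\[
\E_t\big[(U^q_{n+k}-U^p_n)^+\big]\le\delta+\frac{2\,\E\beta}{k+1}.
\]

\emph{Fewer students.} Use setting (B). Let $F$ be the school-optimal matching of the first $n-k-1$ students of $X'$ with long lists, leaving the others unmatched. Let $P'$ be its cutoffs, and let $S=\{j:P_j<P'_j\}$.

Suppose $i\le n-k-1$ is not bad and $F(i)\in S$. By~\eqref{eq:noenvy}, the school $h=N(i)$ is at least as high as $F(i)$. If it is strictly higher, then $P_h\le s_h(\tau_i)<P'_h$. In both cases $N(i)\in S$. The schools of $S$ are full in $F$, so $N$ assigns at most $\beta$ of the last $k+1$ students to $S$.

Thus all but $2\beta$ of these students have $\tau'_i=\tau_i$ and $N(i)\notin S$. Such a student is unmatched in $N$ or clears $P'$ at $N(i)$. Her long-list choice at $P'$ is therefore at least as high as $N(i)$. It has at least the same value, because $v'\le v$ with equality on the short list. Given that $\tau_i$ has type $t$, the value of $N(i)$ has expectation $U^p_n(t)$. Given that $\tau'_i$ has type $t$, her long-list choice at $P'$ has expected value $U^q_{n-k}(t)$, by Lemma~\ref{lem:menu} for long lists. As before,
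\[
\E_t\big[(U^p_n-U^q_{n-k})^+\big]\le\frac{2\,\E\beta}{k+1}.
\]

\emph{Choice of the quota.} We have $\E\beta=O(\zeta n)$ and $k+1>\eps n$, so both bounds are at most $\eps/2+O(\zeta/\eps)$. If $\ell\ge C\eps^{-145}$, then $\zeta=(4/(\eps\ell))^{1/72}\le(4/C)^{1/72}\eps^2$. For $C$ large enough, both bounds are at most $\eps$.
\end{proof}

\paragraph{Application fees.} Suppose that there is no quota but each application costs $1/\ell$. In a symmetric equilibrium, an extra application gains at most $1/\ell$, so Lemma~\ref{lem:regret} still holds. Theorem~\ref{thm:main} therefore applies to this game too, with payoffs counted before fees.

\section{Conclusion and open questions}

With i.i.d.\ types, bounded values and known scores without ties, a quota depending only on $\eps$ places the payoffs of every symmetric equilibrium with sorted lists between those of two nearby unconstrained markets, up to an average error of $\eps$. We do not settle the following questions.
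\begin{itemize}
\item \textbf{The right exponent.} The required quota lies between orders $\eps^{-1/8}$ and $\eps^{-145}$. The upper bound shows that the size of the market is irrelevant, but it says nothing numerically about quotas used in practice. What is the true order?
\item \textbf{Stability after the fact.} Theorem~\ref{thm:realized} bounds envy towards schools chosen before the matching is known. For a large constant quota, can all blocking pairs with a gain above $\eps$ be removed by deleting $\eps n$ students and seats in expectation?
\item \textbf{Asymmetric equilibria.} Section~\ref{sec:realized} relies on students being exchangeable. Is there a similar bound when students with i.i.d.\ types play different strategies?
\end{itemize}

\end{document}
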